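\documentclass[preprint]{imsart}

\RequirePackage[OT1]{fontenc}
\RequirePackage{amsthm,amsmath,amssymb}
\RequirePackage{natbib}
\RequirePackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}
\usepackage[margin=27mm]{geometry}
\newcommand{\rd}{\mathrm{d}}

\startlocaldefs
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\endlocaldefs

\begin{document}

\begin{frontmatter}
\title{Admissibility and minimaxity across dimensions under scale mixtures of Gaussian priors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\runtitle{Admissibility across dimensions}

\begin{abstract}
Brown's integral test for admissibility of an estimator of a normal mean involves the dimension.
For the scale mixture priors of Maruyama and Strawderman it reduces to a test on the mixing density in which the dimension does not appear.
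We ask whether admissibility can depend on the dimension when the mixing measure is held fixed.
It can, but only in the direction opposite to Stein's phenomenon: every mixing measure has a critical dimension, possibly infinite, below which the generalized Bayes estimator is inadmissible and from which on it is admissible.
The change can occur at any dimension $D\geq4$, and we find exactly what it costs in minimaxity.
The estimator cannot be minimax in dimension $D-2$, it cannot be minimax in both of the dimensions $D-3$ and $D-1$, and there is no other obstruction.
In particular, for a mixing measure that gives minimaxity in every dimension $d\geq3$, admissibility can change between dimensions $3$ and $4$ and nowhere else.
\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec:intro}
\cite{Brown-1971} reduced admissibility of a spherically symmetric generalized Bayes estimator of a normal mean to the divergence of one integral.
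His theorem treats one dimension at a time.
A hierarchical prior, under which the means are independent $N(0,g)$ variables given $g$, makes sense for any number of means, so a single hyperprior on $g$ gives a whole sequence of estimators.
This paper studies how admissibility varies along that sequence, and how the variation is tied to minimaxity.

Let $X\sim N_d(\mu,I)$ with $d\geq3$, and let $R(\mu,\delta)=E\|\delta(X)-\mu\|^2$.
An estimator is minimax if and only if $R(\mu,\delta)\leq d$ for all $\mu$.
Fix a nonzero measure $\Pi$ on $(0,\infty)$ which does not depend on $d$, and give $\mu$ the prior density
\begin{align*}
 \int_0^\infty g^{-d/2}\exp\left(-\frac{\|\mu\|^2}{2g}\right)\Pi(\rd g).
\end{align*}
The marginal density of $X$ is $m_d(\|x\|^2)$, where
\begin{align*}
 m_d(w)=\int_0^\infty(g+1)^{-d/2}\exp\left(-\frac{w}{2(g+1)}\right)\Pi(\rd g).
\end{align*}
We assume that $m_d(0)<\infty$ for some integer $d\geq3$, write $d_0$ for the least such $d$, and consider only $d\geq d_0$.
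Since $m_d'=-m_{d+2}/2$, the generalized Bayes estimator is
\begin{align*}
 \delta_d(x)=\{1-\psi_d(\|x\|^2)\}x,\qquad \psi_d=m_{d+2}/m_d\in(0,1).
\end{align*}
For these estimators, Theorem 6.3.1 of \cite{Brown-1971} reads as follows.
\begin{quote}
\normalsize\textbf{Theorem}
The estimator $\delta_d$ is inadmissible when
\begin{align}\label{brown}
 \int_1^\infty\frac{\rd w}{w^{d/2}m_d(w)}
\end{align}
converges. It is admissible when \eqref{brown} diverges and $\sup_x\|\delta_d(x)-x\|<\infty$.
\end{quote}

Conditions for admissibility stated in terms of the prior were given by \cite{Brown-Hwang-1982} and \cite{Maruyama-Takemura-2008}, and parametric families of hyperpriors were classified by \cite{Berger-Strawderman-1996} and \cite{Berger-etal-2005}.
\cite{Roshka-2026} decides some non-spherical cases left open by Brown's tests.
The work closest to ours is \cite{Maruyama-Strawderman-2021}.
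For mixing densities
\begin{align}\label{MS.density}
 \pi(g)=(g+1)^a\{g/(g+1)\}^b\{\log(g+1)+1\}^c,
\end{align}
they show that $\delta_d$ is admissible if and only if
\begin{align}\label{MS.integral}
 J_\infty=\int_1^\infty\frac{\rd g}{(g+1)\pi(g)}
\end{align}
is infinite. For general $\Pi$ they show that $\int\Pi(\rd g)/(g+1)<\infty$ is sufficient for admissibility.
Neither condition involves $d$.
By contrast, the conditions for minimaxity of \cite{Strawderman-1971} and \cite{Fourdrinier-etal-1998} do involve $d$; see also the survey by \cite{Morris-Lysy-2012}.

It is therefore natural to ask whether admissibility is a property of $\Pi$ alone.
We have not seen this question raised.
\cite{Johnstone-Lalley-1984} study the effect of combining problems that have independent priors, whereas here all coordinates share the hyperparameter $g$.
Our answer is the following.

\begin{thm}\label{thm:intro}
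\begin{enumerate}
\item\label{intro.1}
Every $\Pi$ has a critical dimension $d_*\in\{d_0,d_0+1,\dots\}\cup\{\infty\}$ such that $\delta_d$ is inadmissible for $d_0\leq d<d_*$ and admissible for $d\geq d_*$.
\item\label{intro.2}
Let $D\geq4$ be an integer and let $S\subset\{3,4,\dots\}$.
There exists $\Pi$ with $d_0=3$ and $d_*=D$, for which $\delta_d$ is minimax for all $d\in S$, if and only if
\begin{align}\label{pattern}
 D-2\notin S\quad\text{and}\quad\{D-3,D-1\}\not\subset S.
\end{align}
When \eqref{pattern} holds, $\Pi$ can be chosen to have a positive, continuous and piecewise smooth density $\pi$ with $(g+1)\pi'(g)/\pi(g)$ bounded.
\end{enumerate}
\end{thm}

For the densities \eqref{MS.density}, $d_*$ is always $d_0$ or $\infty$.
Part \ref{intro.2} says that all intermediate values occur as well, and that a change from inadmissibility to admissibility is always preceded by a failure of minimaxity, unless it comes at the first possible step.
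The necessity of \eqref{pattern} concerns minimaxity itself, not merely the usual sufficient condition based on an unbiased estimate of risk, and it needs no regularity of $\Pi$.

Section \ref{sec:admissibility} proves Part \ref{intro.1} and explains the absence of $d$ from \eqref{MS.integral}: this integral is the increasing limit, as $d\to\infty$, of a normalized form of Brown's integral.
Section \ref{sec:minimaxity} treats Part \ref{intro.2}.
The construction of the mixing densities and two auxiliary lemmas are in the appendices.

\section{Admissibility}
\label{sec:admissibility}
Subsection \ref{sec:log} rewrites the marginal densities so that different dimensions can be compared.
Subsection \ref{sec:monotone} carries out the comparison.

\subsection{The logarithmic scale}
\label{sec:log}
Throughout the paper we put
\begin{align*}
 s=d/2-1,\qquad\theta=\log(g+1),\qquad y=\log(w/2),
\end{align*}
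so that $s\geq1/2$ and one added dimension increases $s$ by $1/2$.
Let $\nu$ be the image of $\Pi(\rd g)/(g+1)$ under $g\mapsto\theta$.
We write $\pi$ for the density of the absolutely continuous part of $\Pi$, which gives \eqref{MS.integral} a meaning for every $\Pi$.
The absolutely continuous part of $\nu$ has density $p(\theta)=\pi(e^\theta-1)$.

Let $G_s$ be a gamma variable with shape $s$ and scale $1$. The density of $-\log G_s$ is
\begin{align*}
 k_s(u)=\exp(-su-e^{-u})/\Gamma(s),\qquad u\in\mathbb{R}.
\end{align*}
Define the positive smooth function
\begin{align}\label{As}
 A_s(y)=\int k_s(\theta-y)\nu(\rd\theta)=\frac{e^{sy}m_d(2e^y)}{\Gamma(s)}.
\end{align}
By Lemma \ref{lem:brown}, the boundedness assumption in Brown's theorem can be ignored for our priors.
A change of variables in \eqref{brown} then gives
\begin{align}\label{test}
 \delta_d\text{ is inadmissible}\iff I_s:=\int_0^\infty\frac{\rd y}{A_s(y)}<\infty.
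\end{align}

We use two relations between dimensions.
First, $m_d'=-m_{d+2}/2$ gives
\begin{align}\label{rs}
 (\log A_s)'=s-r_s,\qquad\text{where}\quad r_s(y)=\frac{sA_{s+1}(y)}{A_s(y)}=e^y\psi_d(2e^y).
\end{align}
In particular,
\begin{align}\label{growth}
 A_s(y+z)\leq e^{sz}A_s(y)\qquad(z\geq0).
\end{align}
Second, for $s<t$ the product of $G_t$ and an independent $\mathrm{Beta}(s,t-s)$ variable has the law of $G_s$. Hence
\begin{align}\label{beta}
 A_s(y)=\int_0^\infty A_t(y+u)b_{s,t}(u)\rd u,\qquad
 b_{s,t}(u)=\frac{e^{-su}(1-e^{-u})^{t-s-1}}{B(s,t-s)}.
\end{align}
Here $b_{s,t}$ is a probability density, and $b_{s,s+1}(u)=se^{-su}$.

\subsection{Monotonicity in the dimension}
\label{sec:monotone}
Let $T_s(y)=\int_{\log2}^\infty k_s(\theta-y)\rd\theta$, which is the function \eqref{As} for Lebesgue measure on $\{g>1\}$.
Our normalized form of Brown's integral is
\begin{align*}
 J_s=\int_{-\infty}^\infty\frac{T_s(y)^2}{A_s(y)}\rd y.
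\end{align*}

\begin{thm}\label{thm:limit}
For every $\Pi$, the estimator $\delta_d$ is inadmissible if and only if $J_s<\infty$.
Moreover $J_s$ is nondecreasing in $s$, and $J_s\to J_\infty$ as $s\to\infty$.
\end{thm}

The next corollary is immediate. It contains Part \ref{intro.1} of Theorem \ref{thm:intro}.

\begin{corollary}\label{cor:monotone}
If $\delta_d$ is admissible, then so is $\delta_{d+1}$.
If $J_\infty<\infty$, then $\delta_d$ is inadmissible for all $d\geq d_0$.
\end{corollary}

\begin{proof}[Proof of Theorem \ref{thm:limit}]
On $y\leq0$, both $T_s$ and $A_s$ lie between positive multiples of $e^{sy}$.
On $y\geq0$ we have $T_s(0)\leq T_s(y)\leq1$.
So $J_s$ and $I_s$ are finite together, and the first assertion follows from \eqref{test}.

Monotonicity is an instance of the data processing inequality for $\chi^2$-divergence \citep{Csiszar-1967}.
Indeed, \eqref{beta} holds for $T$ as well as for $A$, so for $s<t$ the Cauchy--Schwarz inequality gives
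\begin{align*}
 \frac{T_s(y)^2}{A_s(y)}\leq\int_0^\infty\frac{T_t(y+u)^2}{A_t(y+u)}b_{s,t}(u)\rd u.
\end{align*}
Integration over $y$ gives $J_s\leq J_t$.
In the same way, if $J_\infty=\int_{\log2}^\infty\rd\theta/p(\theta)$ is finite, then
\begin{align*}
 \frac{T_s(y)^2}{A_s(y)}\leq\int_{\log2}^\infty\frac{k_s(\theta-y)}{p(\theta)}\rd\theta,
\end{align*}
and so $J_s\leq J_\infty$.

For the opposite inequality, let $f$ be continuous with compact support and put $Z_s=\log(G_s/s)$.
From $T_s^2/A_s\geq2vT_s-v^2A_s$ with $v=f(y-\log s)$ we get
\begin{align*}
 J_s\geq2\int_{\log2}^\infty E[f(\theta+Z_s)]\rd\theta-\int E[f(\theta+Z_s)^2]\nu(\rd\theta).
\end{align*}
As $s\to\infty$, $Z_s\to0$ in probability.
With $s_0=d_0/2-1$, we have $|f(\theta)|+f(\theta)^2\leq Ce^{-s_0\theta}$ on $\mathbb{R}$, and
\begin{align*}
 E[e^{-s_0Z_s}]=\frac{s^{s_0}\Gamma(s-s_0)}{\Gamma(s)}\to1,\qquad
 \int e^{-s_0\theta}\nu(\rd\theta)=m_{d_0}(0)<\infty.
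\end{align*}
Dominated convergence therefore yields
\begin{align}\label{dual}
 \lim_{s\to\infty}J_s\geq2\int_{\log2}^\infty f(\theta)\rd\theta-\int f(\theta)^2\nu(\rd\theta).
\end{align}
By approximation in $L^2(\nu+\rd\theta)$ on a bounded interval, \eqref{dual} extends to bounded Borel functions with bounded support.
Take $f=\min(n,1/p)$ on $[\log2,n]$, except on a Lebesgue null set carrying the singular part of $\nu$, and take $f=0$ elsewhere.
Since $pf^2\leq f$, the right side of \eqref{dual} is at least $\int_{\log2}^n\min(n,1/p)\rd\theta$.
This increases to $J_\infty$ as $n\to\infty$.
\end{proof}

\begin{remark}
There is no conflict with Stein's phenomenon.
The prior $\|\mu\|^{-\alpha}$, with $\alpha>0$ fixed, does become inadmissible as $d$ grows, but its mixing density $g^{(d-\alpha)/2-1}$ changes with $d$.
\end{remark}

\begin{remark}
The condition $J_\infty=\infty$ does not force $d_*<\infty$.
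If $\Pi$ puts mass $n^{1/4}$ at each positive integer $n$, then $\pi=0$.
The atoms in $[w,2w]$ give $m_d(w)\geq c_dw^{5/4-d/2}$ for $w\geq1$, so \eqref{brown} converges for every $d\geq3$.
\end{remark}

\section{Minimaxity}
\label{sec:minimaxity}
Subsection \ref{sec:necessary} extracts a differential inequality from minimaxity.
Subsection \ref{sec:obstruction} uses it to prove that \eqref{pattern} is necessary, and Subsection \ref{sec:examples} shows that \eqref{pattern} is sufficient.
In this section $C$ and $c$ denote positive constants which depend only on $\Pi$ and $d$ and may change from line to line.

\subsection{A necessary condition for minimaxity}
\label{sec:necessary}
We have $\psi_d'=\psi_d(\psi_d-\psi_{d+2})/2$, which is bounded.
By the identity of \cite{Stein-1981}, an unbiased estimate of $R(\mu,\delta_d)-d$ is
\begin{align*}
 w\psi_d^2-2d\psi_d-4w\psi_d'=\psi_d(2w\psi_{d+2}-w\psi_d-2d),\qquad w=\|X\|^2.
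\end{align*}
With $Y=\log(\|X\|^2/2)$ and $\Psi(y)=\psi_d(2e^y)$, this says that
\begin{align}\label{sure}
 R(\mu,\delta_d)-d=4E[\Psi(Y)Q_s(Y)],\qquad
 Q_s=r_{s+1}-(s+1)-\frac{r_s}{2}=-\frac{A_{s+1}'}{A_{s+1}}-\frac{r_s}{2}.
\end{align}
Thus $Q_s\leq0$ is sufficient for minimaxity.
This is Stein's condition that the square root of the marginal density be superharmonic.
In the situation of interest to us it is also necessary, up to an integrable error.

\begin{lem}\label{lem:necessary}
Suppose that $\delta_n$ is inadmissible for some $n>d_0$. If $\delta_d$ is minimax, then
\begin{align}\label{Qint}
 \int_0^\infty\max\{Q_s(y),0\}\rd y<\infty.
\end{align}
\end{lem}

\begin{proof}
By Lemma \ref{lem:polynomial}, as $y\to\infty$ the functions $r_s,r_{s+1},r_{s+2}$ are $O(y)$, and $\Psi(y)\geq ce^{-Cy}$.
By \eqref{rs}, $r_t'=r_t(1+r_t-r_{t+1})$ and $(\log\Psi)'=r_s-r_{s+1}$. Hence
\begin{align*}
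 (\log\Psi)'=O(y),\qquad Q_s=O(y),\qquad Q_s'=O(y^2).
\end{align*}
Take $\|\mu\|^2=2e^y$ with $y$ large, and let $\mathcal{E}=\{\|X-\mu\|\leq y\}$.
On $\mathcal{E}$ we have $|Y-y|=O(ye^{-y/2})$, so that, uniformly on $\mathcal{E}$,
\begin{align*}
 \Psi(Y)Q_s(Y)=\Psi(y)\{Q_s(y)+O(y^3e^{-y/2})\}.
\end{align*}
Since $\Psi\leq1$ and $r_t(Y)\leq e^Y$, we always have $|\Psi(Y)Q_s(Y)|\leq C(1+\|X\|^2)$.
Also $\Pr(\mathcal{E}^c)\leq Ce^{-y^2/4}$.
By the Cauchy--Schwarz inequality, the contribution of $\mathcal{E}^c$ to \eqref{sure} is $O(e^{y-y^2/8})$, which is $o(\Psi(y)e^{-y/2})$.
Therefore
\begin{align*}
 0\geq R(\mu,\delta_d)-d=4\Psi(y)\{Q_s(y)+O(y^3e^{-y/2})\}.
\end{align*}
So $Q_s(y)\leq Cy^3e^{-y/2}$ for large $y$, and \eqref{Qint} follows.
\end{proof}

The use of \eqref{Qint} is that $A_{s+1}$ cannot decrease much while $r_s$ stays small.
For $y\geq0$ let
\begin{align*}
 a_s(y)=\sup\left(\{0\}\cup\{v\in[0,y]:r_s(v)\geq1/4\}\right).
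\end{align*}

\begin{lem}\label{lem:quasi}
Assume \eqref{Qint}. For all $y\geq0$, with $a=a_s(y)$,
\begin{align}
 A_s(a)&\leq CA_{s+1}(a),\label{start}\\
 A_{s+1}(v)&\leq CA_{s+1}(y)\qquad(a\leq v\leq y).\label{quasi}
\end{align}
\end{lem}

\begin{proof}
We have $r_s(a)\geq\min\{1/4,r_s(0)\}>0$, which gives \eqref{start}.
For \eqref{quasi} we may assume $v<y$.
Then $r_s\leq1/4$ on $[v,y]$, so $(\log A_s)'\geq1/4$ there.
Put $f=1/A_{s+1}$. By \eqref{rs} and \eqref{sure},
\begin{align*}
 f'=Q_sf+\frac{s}{2A_s},\qquad
 \int_v^y\frac{s\,\rd u}{2A_s(u)}\leq\frac{2s}{A_s(v)}=2r_s(v)f(v)\leq\frac{f(v)}{2}.
\end{align*}
Gronwall's inequality gives $f(y)\leq(3/2)f(v)\exp\{\int_0^\infty\max(Q_s,0)\}$.
\end{proof}

\subsection{Minimaxity just below the critical dimension}
\label{sec:obstruction}
By Corollary \ref{cor:monotone}, inadmissibility always passes to lower dimensions.
Under minimaxity it also passes to higher ones.

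\begin{thm}\label{thm:obstruction}
Let $\Pi$ be arbitrary and let $d\geq d_0$.
\begin{enumerate}
\item\label{obs.1}
If $\delta_d$ is minimax and $\delta_{d+1}$ is inadmissible, then $\delta_{d+2}$ is inadmissible.
\item\label{obs.2}
If $\delta_d$ and $\delta_{d+2}$ are minimax and $\delta_{d+2}$ is inadmissible, then $\delta_{d+4}$ is inadmissible.
\end{enumerate}
\end{thm}

Suppose $d_0=3$ and $d_*=D$, so that $\delta_{D-1}$ is inadmissible while $\delta_D$ and $\delta_{D+1}$ are admissible.
Part \ref{obs.1} with $d=D-2$ excludes $D-2\in S$, and Part \ref{obs.2} with $d=D-3$ excludes $\{D-3,D-1\}\subset S$.
This is the necessity of \eqref{pattern}.
Part \ref{obs.1} also has the following consequence.

\begin{corollary}\label{cor:rigid}
If $\delta_d$ is minimax for all $d\geq d_1$, then either $d_*\leq d_1+1$ or $d_*=\infty$.
\end{corollary}

\begin{proof}[Proof of Theorem \ref{thm:obstruction}]
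\ [Part \ref{obs.1}]
By Lemma \ref{lem:necessary}, we may apply Lemma \ref{lem:quasi} at index $s$.
By \eqref{test} and Corollary \ref{cor:monotone}, $I_{s+1/2}$ and $I_s$ are finite.
We have to show that $I_{s+1}$ is finite.

Where $r_s\geq1/4$ we have $1/A_{s+1}\leq4s/A_s$.
It is therefore enough to prove, for each component $(a,b)$ of the open set $\{y>0:r_s(y)<1/4\}$, that
\begin{align}\label{component}
 \int_a^b\frac{\rd y}{A_{s+1}(y)}\leq C\int_a^b\frac{\rd y}{A_s(y)}+C\int_a^b\frac{\rd y}{A_{s+1/2}(y)}.
\end{align}
Here $b=\infty$ is allowed, and $a_s(y)=a$ on $(a,b)$. Put $L=2s+1$.

For $y\in(a,b)$ with $y\leq a+L$, the bounds \eqref{growth}, \eqref{start} and \eqref{quasi} give
\begin{align*}
 A_s(y)\leq e^{sL}A_s(a)\leq CA_{s+1}(a)\leq CA_{s+1}(y).
\end{align*}
These $y$ are accounted for by the first term on the right of \eqref{component}.

The remaining points have the form $y=a+Lz<b$ with $z>1$. By \eqref{beta},
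\begin{align*}
 A_{s+1/2}(a+z)=\left(\int_0^{2sz}+\int_{2sz}^\infty\right)A_{s+1}(a+z+u)b_{s+1/2,s+1}(u)\rd u.
\end{align*}
In the first integral $a+z+u\leq a+Lz$, so by \eqref{quasi} it is at most $CA_{s+1}(a+Lz)$.
In the second, $u\geq2sz\geq1$, and hence
\begin{align*}
 b_{s+1/2,s+1}(u)\leq Ce^{-(s+1/2)u}\leq Ce^{-sz}b_{s,s+1}(u).
\end{align*}
By \eqref{beta}, \eqref{growth}, \eqref{start} and \eqref{quasi}, in this order, the second integral is at most
\begin{align*}
 Ce^{-sz}A_s(a+z)\leq CA_s(a)\leq CA_{s+1}(a)\leq CA_{s+1}(a+Lz).
\end{align*}
Thus $1/A_{s+1}(a+Lz)\leq C/A_{s+1/2}(a+z)$.
Integration over $1<z<(b-a)/L$ completes the proof of \eqref{component}.

[Part \ref{obs.2}]
Now Lemma \ref{lem:quasi} applies at both indices $s$ and $s+1$, and $I_{s+1}<\infty$.
We have to show that $I_{s+2}<\infty$.
Let $E_t(\lambda)=\{y\geq0:A_t(y)<\lambda\}$. With $|\cdot|$ denoting Lebesgue measure,
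\begin{align*}
 I_t=\int_0^\infty|E_t(\lambda)|\lambda^{-2}\rd\lambda.
\end{align*}
So it suffices to find a constant $C_1$ such that
\begin{align}\label{level}
 |E_{s+2}(\lambda)|\leq C|E_{s+1}(C_1\lambda)|\qquad\text{for all }\lambda>0.
\end{align}

Fix $y\in E_{s+2}(\lambda)$ and put
\begin{align*}
 a=a_{s+1}(y),\qquad a'=a_s(a),\qquad z=y-a,\qquad z'=a-a'.
\end{align*}
Lemma \ref{lem:quasi} at index $s+1$ gives $A_{s+1}(a)\leq CA_{s+2}(a)\leq CA_{s+2}(y)<C\lambda$.
Further, $A_{s+1}\leq CA_{s+1}(a)$ holds on $[a',a]$ by Lemma \ref{lem:quasi} at index $s$, and on $[a,a+1]$ by \eqref{growth}.
Hence, for a suitable $C_1$,
\begin{align}\label{inside}
 [a',a+1]\subset E_{s+1}(C_1\lambda).
\end{align}

We next compare $z$ with $z'$. Suppose $z\geq1$.
On $[a,y]$ we have $r_{s+1}\leq1/4$, that is, $(\log A_{s+1})'\geq s+3/4$.
By \eqref{beta},
\begin{align*}
 A_s(a')\geq s\int_{y-1}^ye^{-s(v-a')}A_{s+1}(v)\rd v\geq ce^{3z/4-sz'}A_{s+1}(a).
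\end{align*}
On the other hand, $A_s(a')\leq CA_{s+1}(a')\leq CA_{s+1}(a)$ by Lemma \ref{lem:quasi}.
It follows that $z\leq C(1+z')$, and this is trivially true for $z<1$ as well.

The interval $[a',y+1]$ contains $y$ and has length $z+z'+1$.
By \eqref{inside}, a part of it of length $z'+1$ lies in $E_{s+1}(C_1\lambda)$.
Thus the uncentered Hardy--Littlewood maximal function of the indicator of $E_{s+1}(C_1\lambda)$ is at least $c$ at every point of $E_{s+2}(\lambda)$.
The weak type inequality $|\{Mf>\alpha\}|\leq2\|f\|_1/\alpha$ for this maximal function gives \eqref{level}.
\end{proof}

\subsection{Mixing densities with a prescribed critical dimension}
\label{sec:examples}
The next result shows that Theorem \ref{thm:obstruction} lists all the obstructions.

\begin{thm}\label{thm:construction}
Let $\beta\in\{1/2,3/4,1,5/4,\dots\}$.
There is a positive, continuous and piecewise smooth mixing density $\pi$, with $(g+1)\pi'(g)/\pi(g)$ bounded and $d_0=3$, such that for all $d\geq3$:
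\begin{enumerate}
\item\label{con.1} $\delta_d$ is admissible if and only if $s>\beta$;
\item\label{con.2} $\delta_d$ is minimax if $s\geq\beta$ or $s+1<\beta$.
\end{enumerate}
\end{thm}

The proof is in Appendix \ref{sec:proof}.
Both $\beta=(D-3)/2$ and $\beta=(D-3)/2+1/4$ give $d_*=D$.
The first choice gives minimaxity for all $d\notin\{D-3,D-2\}$, and the second for all $d\notin\{D-2,D-1\}$.
A set $S$ satisfying \eqref{pattern} is disjoint from one of these two pairs.
This completes the proof of Theorem \ref{thm:intro}.

\begin{corollary}\label{cor:three}
Among mixing measures for which $\delta_d$ is defined and minimax for every $d\geq3$, the possible values of $d_*$ are exactly $3$, $4$ and $\infty$.
\end{corollary}

\begin{proof}
Other values are excluded by Corollary \ref{cor:rigid}.
The value $4$ is given by Theorem \ref{thm:construction} with $\beta=1/2$.
If $\pi$ is nondecreasing, then so is $A_{s+1}$, and $\delta_d$ is minimax by \eqref{sure}.
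For $\pi(g)=1$ we have $A_s\leq1$, so $d_*=3$.
For $\pi(g)=(g+1)^{1/4}$ we have $J_\infty<\infty$, so $d_*=\infty$.
\end{proof}

\section{Concluding remarks}
For a fixed mixing measure, adding coordinates can create admissibility and cannot destroy it.
The integral \eqref{MS.integral} is the limit of Brown's integrals as the dimension grows.
Its convergence always implies inadmissibility.
Its divergence does not imply admissibility in any prescribed dimension, even when $(g+1)\pi'(g)/\pi(g)$ is bounded, because the densities of Theorem \ref{thm:construction} all have $J_\infty=\infty$.

A change at a dimension $D\geq d_0+3$ forces minimaxity to fail in two consecutive dimensions, namely $D-2$ and one of its neighbors.
It need not fail in any other.
The densities that show this oscillate over very long ranges of $g$ and are not proposed for practical use.
For a hyperprior known to give minimaxity from some dimension $d_1$ on, the useful conclusion is Corollary \ref{cor:rigid}: one check of admissibility, in dimension $d_1+1$, decides all higher dimensions.

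\appendix

\section{Proof of Theorem \ref{thm:construction}}
\label{sec:proof}
We construct $p(\theta)=\pi(e^\theta-1)$.
A peak of $p$ of height $h$ at $\tau$ contributes about $he^{-s(\tau-y)}$ to $A_s(y)$ for $y<\tau$.
Before each peak we place a long valley, which this contribution fills exactly when $s\leq\beta$.
The descents of $p$ are then positioned so that they do not spoil minimaxity.

\subsection{The density}
Let $\varepsilon\in(0,1]$ and an integer $N\geq2$ be parameters, to be fixed in Subsection \ref{sec:small}.
For $n\geq0$ put
\begin{align*}
 \ell_n=(N+n)^2,\qquad h_n=\ell_ne^{4\beta\ell_n}.
\end{align*}
Then $h_{n-1}>\ell_n^2$ for $n\geq1$.
Start from $\tau_0=0$ and $p(0)=h_0$.
For $n\geq1$, the block $[\tau_{n-1},\tau_n]$ consists of five consecutive pieces, on each of which $\log p$ is linear:
\begin{center}
\begin{tabular}{cllcl}
piece & interval & values of $p$ & $(\log p)'$ & length\\ \hline
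1 & $[\tau_{n-1},\alpha_n]$ & $h_{n-1}$ to $\ell_n^2$ & $-\varepsilon$ & $\varepsilon^{-1}\log(h_{n-1}/\ell_n^2)$\\
2 & $[\alpha_n,\xi_n]$ & $\ell_n^2$ & $0$ & $8\beta\ell_n$\\
3 & $[\xi_n,\sigma_n]$ & $\ell_n^2$ to $\ell_n$ & $-\varepsilon$ & $\varepsilon^{-1}\log\ell_n$\\
4 & $[\sigma_n,\tau_n-\ell_n]$ & $\ell_n$ & $0$ & $3\ell_n$\\
5 & $[\tau_n-\ell_n,\tau_n]$ & $\ell_n$ to $h_n$ & $4\beta$ & $\ell_n$
\end{tabular}
\end{center}
Thus $p$ is positive and continuous, and $(g+1)\pi'/\pi=p'/p$ lies in $[-\varepsilon,4\beta]$.
In particular,
\begin{align}\label{slow}
 p(\theta+u)\geq e^{-u}p(\theta)\qquad(\theta,u\geq0).
\end{align}
In this appendix, $C$ and $c$ depend only on $s$ and $\beta$. They do not depend on $\varepsilon$ or $N$.

\subsection{Bounds on the marginal density}
For real $t\geq1/2$ and $y\geq0$ let
\begin{align*}
 H_t(y)=\int_0^\infty e^{-tu}p(y+u)\rd u,
\end{align*}
which is decreasing in $t$. For $y\in[\tau_{n-1},\tau_n]$ we claim that
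\begin{align}
 H_t(y)&\geq\frac{\max\{p(y),h_ne^{-t(\tau_n-y)}\}}{t+1}&&(t\geq1/2),\label{Hlower}\\
 H_t(y)&\leq2p(y)+6h_ne^{-t(\tau_n-y)}&&(1/2\leq t\leq\beta+1/2).\label{Hupper}
\end{align}
The first bound follows from \eqref{slow}, applied at $y$ and at $\tau_n$.

For the second, note that $p$ is nonincreasing on pieces 1--4.
Hence $p(\theta)\leq p(y)+h_ne^{-4\beta(\tau_n-\theta)}$ for $y\leq\theta\leq\tau_n$.
As $t\geq1/2$ and $4\beta-t\geq1$,
\begin{align}\label{oneblock}
 \int_y^{\tau_n}e^{-t(\theta-y)}p(\theta)\rd\theta\leq2p(y)+h_ne^{-t(\tau_n-y)}.
\end{align}
Put $q_j=h_je^{-t\tau_j}$.
Since $\tau_j-\tau_{j-1}\geq8\beta\ell_j$, we have $q_j/q_{j-1}\leq\ell_j/h_{j-1}\leq1/2$.
By \eqref{oneblock} applied at $\tau_{j-1}$, block $j>n$ contributes at most $e^{ty}(2q_{j-1}+q_j)$ to $H_t(y)$.
These contributions sum to at most $5e^{ty}q_n$, which proves \eqref{Hupper}.
In particular $m_3(0)=H_{1/2}(0)<\infty$, so $d_0=3$.

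For $u\geq0$, $\Gamma(s)k_s(u)$ lies between $e^{-1}e^{-su}$ and $e^{-su}$.
By \eqref{slow}, the part of the integral \eqref{As} over $\theta<y$ is at most $p(y)\int_0^\infty e^zk_s(-z)\rd z\leq Cp(y)$.
Together with \eqref{Hlower}, this gives
\begin{align}\label{AH}
 cH_s(y)\leq A_s(y)\leq CH_s(y),\qquad A_s(y)\geq cp(y)\qquad(y\geq0).
\end{align}
By \eqref{Hlower} we also have $e^{-\theta/2}p(\theta)\to0$, so integration by parts gives
\begin{align}\label{Aprime}
 A_s'(y)=-\int_0^\infty k_s'(\theta-y)p(\theta)\rd\theta
 =p(0)k_s(-y)+\int_0^\infty k_s(\theta-y)p'(\theta)\rd\theta.
\end{align}

\subsection{The critical dimension}
By \eqref{test} and \eqref{AH}, $\delta_d$ is inadmissible if and only if $\int_0^\infty\rd y/H_s(y)<\infty$.

Let $s\leq\beta$, so that $H_s\geq H_\beta$.
We use the first term of \eqref{Hlower} on pieces 1--3.
On pieces 4 and 5 we use the second term, where $h_ne^{-\beta(\tau_n-y)}=\ell_ne^{\beta(y-\sigma_n)}$.
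This gives
\begin{align*}
 \int_{\tau_{n-1}}^{\tau_n}\frac{\rd y}{H_s(y)}
 \leq(\beta+1)\left(\frac{1}{\varepsilon\ell_n^2}+\frac{8\beta}{\ell_n}+\frac{1}{\varepsilon\ell_n}+\frac{1}{\beta\ell_n}\right).
\end{align*}
The right side is summable in $n$, so $\delta_d$ is inadmissible.

Let $s>\beta$. Then $s\geq t:=\beta+1/4$.
For $0\leq z\leq\ell_n/t$, the point $\sigma_n+z$ lies in piece 4, and \eqref{Hupper} gives
\begin{align*}
 H_s(\sigma_n+z)\leq H_t(\sigma_n+z)\leq2\ell_n+6\ell_ne^{tz-\ell_n}\leq8\ell_n.
\end{align*}
Each block therefore contributes at least $1/(8t)$ to the integral, and $\delta_d$ is admissible.
This proves Part \ref{con.1} for all $\varepsilon$ and $N$.

\subsection{Minimaxity for $s\geq4\beta+2$}
Put $\rho_s(y)=p(0)k_s(-y)/A_s(y)$.
By \eqref{rs}, $\rho_{s+1}/\rho_s=e^y/r_s\geq1$.
By \eqref{rs}, \eqref{Aprime} and $-\varepsilon p\leq p'\leq4\beta p$,
\begin{align*}
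 r_s\geq s-4\beta-\rho_s\geq2-\rho_s,\qquad-\frac{A_{s+1}'}{A_{s+1}}\leq\varepsilon-\rho_{s+1}.
\end{align*}
Hence $Q_s\leq\varepsilon-1-\rho_{s+1}+\rho_s/2\leq0$ on $\mathbb{R}$, and $\delta_d$ is minimax by \eqref{sure}.

\subsection{Minimaxity for $s<4\beta+2$}
\label{sec:small}
Only finitely many values of $s$ remain, so constants may be taken to depend on $\beta$ alone.
The inequality $Q_s(y)\leq0$ is equivalent to
\begin{align}\label{goal}
 -A_{s+1}'(y)A_s(y)\leq\frac{s}{2}A_{s+1}(y)^2.
\end{align}
Write $k=k_{s+1}$. For $u,v\geq0$,
\begin{align}\label{kernel}
 -k'(u)=(s+1-e^{-u})k(u)\geq sk(u),\qquad k(v+u)\geq e^{-(s+1)u}k(v).
\end{align}
For $y\leq0$, \eqref{Aprime} and \eqref{kernel} give $A_{s+1}'(y)\geq0$, so \eqref{goal} holds.
For $y\geq0$ we use three sufficient conditions.

\begin{lem}\label{lem:three}
There is $K_1\geq2$, depending only on $\beta$, with the following property.
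Let $K>0$, and let $\varepsilon$ be small enough in terms of $K$ and $\beta$.
Then, for every $N$, \eqref{goal} holds at each $y\geq0$ that satisfies one of these conditions:
\begin{enumerate}
\item[(a)] $H_s(y)\leq Kp(y)$.
\item[(b)] $H_{s+1}(y)\geq K_1p(y)$.
\item[(c)] $y$ lies in an interval $[y_1,y_2]\subset[0,\infty)$ on which $p$ is nondecreasing, where $H_s(y_1)\leq Kp(y_1)$ and $sH_{s+1}(y_2)\geq p(y_2)$.
\end{enumerate}
\end{lem}

\begin{proof}
Assume (a).
By \eqref{Aprime}, $-A_{s+1}'\leq\varepsilon A_{s+1}$.
By \eqref{AH}, $A_s(y)\leq CKp(y)\leq CKA_{s+1}(y)$.
So the left side of \eqref{goal} is at most $CK\varepsilon A_{s+1}(y)^2$, which suffices for small $\varepsilon$.

Assume (b).
Split the first integral in \eqref{Aprime} at $\theta=y$. By \eqref{kernel} and \eqref{slow},
\begin{align*}
 A_{s+1}'(y)\geq sk(0)H_{s+1}(y)-p(y)\int_0^\infty e^z|k'(-z)|\rd z.
\end{align*}
The last integral is finite, so $A_{s+1}'(y)\geq0$ if $K_1$ is large enough.

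Assume (c).
Integrating by parts on $[0,y_2]$ only, we have
\begin{align*}
 A_{s+1}'(y)&=p(0)k(-y)+\int_0^{y_2}k(\theta-y)p'(\theta)\rd\theta\\
 &\quad+\left\{-\int_{y_2}^\infty k'(\theta-y)p(\theta)\rd\theta-k(y_2-y)p(y_2)\right\}.
\end{align*}
By \eqref{kernel}, the expression in braces is at least $k(y_2-y)\{sH_{s+1}(y_2)-p(y_2)\}\geq0$.
Since $p'\geq0$ on $[y_1,y_2]$, it follows from \eqref{slow} that
\begin{align*}
 -A_{s+1}'(y)\leq\varepsilon\int_0^{y_1}k(\theta-y)p(\theta)\rd\theta
 \leq\varepsilon p(y)\int_{y-y_1}^\infty e^zk(-z)\rd z.
\end{align*}
By \eqref{growth}, \eqref{AH} and $p(y_1)\leq p(y)$, we have $A_s(y)\leq CKe^{s(y-y_1)}p(y)$. Hence
\begin{align*}
 -A_{s+1}'(y)A_s(y)\leq CK\varepsilon p(y)^2\int_0^\infty e^{(s+1)z}k(-z)\rd z\leq CK\varepsilon A_{s+1}(y)^2,
\end{align*}
which again suffices for small $\varepsilon$.
\end{proof}

We now fix the parameters. Put
\begin{align*}
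 u_1=\max\{2,\log(K_1(\beta+1))\},\qquad K=8e^{4\beta u_1},
\end{align*}
and choose $\varepsilon$ as in Lemma \ref{lem:three}.
Then choose $N$ so large that, for all $n\geq1$,
\begin{align}\label{chooseN}
 \ell_n\geq u_1,\qquad\ell_n^{1-\beta/\varepsilon}e^{\ell_n}\geq K_1(\beta+1)\ell_n^2.
\end{align}
It remains to check that each point of block $n$ satisfies (a), (b) or (c).

For every $s$, condition (a) holds on piece 1 and on $[\tau_n-u_1,\tau_n]$.
To see this, use $H_s\leq H_{1/2}$ and \eqref{Hupper}.
On piece 1 we have $\tau_n-y\geq8\beta\ell_n$, so $H_s(y)\leq2p(y)+6\ell_n\leq8p(y)$.
On $[\tau_n-u_1,\tau_n]$ we have $H_s(y)\leq8h_n\leq Kp(y)$.

\medskip
\noindent\emph{The case $s\geq\beta$.}
On pieces 1--3 we have $\tau_n-y\geq4\ell_n$, so by \eqref{Hupper}
\begin{align*}
 H_s(y)\leq H_\beta(y)\leq2p(y)+6\ell_n\leq8p(y).
\end{align*}
Thus (a) holds there.
The remaining points lie in $[\sigma_n,\tau_n-2]$, and we verify (c) for this interval.
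Only the condition at the right endpoint is left. Since $4\beta\geq2$,
\begin{align*}
 \frac{sH_{s+1}(\tau_n-2)}{p(\tau_n-2)}\geq s\int_0^2e^{(1-s)u}\rd u\geq1.
\end{align*}
The last inequality follows from $2s\geq1$ when $s\leq1$, and from $e^{-2(s-1)}\leq1/s$ when $s>1$.

\medskip
\noindent\emph{The case $s+1<\beta$.}
Here $s+1\leq\beta-1/4$.
On pieces 3 and 4 we have $\tau_n-y\leq4\ell_n+\varepsilon^{-1}\log\ell_n$ and $p(y)\leq\ell_n^2$.
By \eqref{Hlower} and \eqref{chooseN},
\begin{align*}
 H_{s+1}(y)\geq\frac{h_ne^{-(\beta-1/4)(\tau_n-y)}}{\beta+1}
 \geq\frac{\ell_n^{1-\beta/\varepsilon}e^{\ell_n}}{\beta+1}\geq K_1p(y).
\end{align*}
On the part of piece 5 where $\tau_n-y\geq u_1$, \eqref{Hlower} gives
\begin{align*}
 \frac{H_{s+1}(y)}{p(y)}\geq\frac{e^{(4\beta-s-1)(\tau_n-y)}}{\beta+1}\geq\frac{e^{u_1}}{\beta+1}\geq K_1.
\end{align*}
So (b) holds at all these points.
Finally, piece 2 satisfies (c) with $y_1=\alpha_n$ and $y_2=\xi_n$, because (a) holds at $\alpha_n$, (b) holds at $\xi_n$, and $sK_1\geq1$.

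\medskip
In both cases $Q_s\leq0$ on $\mathbb{R}$, so $\delta_d$ is minimax. This proves Part \ref{con.2}.\qed

\section{Lemmas}
The first lemma serves only to keep boundedness assumptions out of our statements, and we claim no novelty for it.
For earlier work on relaxing Brown's assumption, see \cite{Srinivasan-1981}.
We use the method of \cite{Blyth-1951} in the form of Lemma 3.1 of \cite{Maruyama-Strawderman-2021}.
Suppose that positive integrable prior densities increase to the given prior density, and let $\delta^{(i)}$ and $m^{(i)}$ be their Bayes estimators and marginal densities.
Then $\delta_d$ is admissible if
\begin{align*}
 \Delta_i=\int_{\mathbb{R}^d}\|\delta_d(x)-\delta^{(i)}(x)\|^2m^{(i)}(\|x\|^2)\rd x\to0.
\end{align*}

\begin{lem}\label{lem:brown}
\begin{enumerate}
\item\label{brown.1} If $\delta_d$ is inadmissible, then $\inf_{w\geq0}(1+w)^{d+2}m_d(w)>0$.
\item\label{brown.2} If $\inf_{w\geq0}(1+w)^Km_d(w)>0$ for some $K$, then $w\psi_d(w)=O(\log w)$ as $w\to\infty$.
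\item\label{brown.3} $\delta_d$ is inadmissible if and only if \eqref{brown} converges.
\end{enumerate}
\end{lem}

\begin{proof}
\ [Part \ref{brown.1}]
Suppose the infimum is zero.
Choose $v_i\uparrow\infty$ with $v_i^{d+2}m_d(v_i)\to0$ and $\Pi(\{g+1\leq v_1\})>0$.
Let the $i$th prior be obtained by restricting $\Pi$ to $\{g+1\leq v_i\}$, and put $\bar m^{(i)}=m_d-m^{(i)}$.
The function $\psi_d$ is the average, with weights $m^{(i)}/m_d$ and $\bar m^{(i)}/m_d$, of the corresponding functions for the two parts of $\Pi$, and these take values in $[0,1]$.
Hence $\|\delta_d-\delta^{(i)}\|\leq\|x\|\bar m^{(i)}/m_d$ and
\begin{align*}
 \|\delta_d-\delta^{(i)}\|^2m^{(i)}\leq\|x\|^2\min(m^{(i)},\bar m^{(i)})\leq\|x\|^2(m^{(i)}\bar m^{(i)})^{1/2}.
\end{align*}
Now $m^{(i)}(w)\leq m_d(0)e^{-w/(2v_i)}$ and $\bar m^{(i)}(w)\leq\bar m^{(i)}(0)\leq e^{1/2}m_d(v_i)$.
Therefore $\Delta_i\leq Cv_i^{d/2+1}m_d(v_i)^{1/2}\to0$, and $\delta_d$ is admissible.

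[Part \ref{brown.2}]
The function $\log m_d$ is convex, with derivative $-\psi_d/2$.
Hence $w\psi_d(w)/2\leq\log\{m_d(0)/m_d(w)\}=O(\log w)$.

[Part \ref{brown.3}]
If $\delta_d$ is inadmissible, then $\|\delta_d(x)-x\|=\|x\|\psi_d(\|x\|^2)$ is bounded by Parts \ref{brown.1} and \ref{brown.2}.
Brown's theorem then shows that \eqref{brown} cannot diverge.
The converse is the first half of Brown's theorem.
\end{proof}

\begin{lem}\label{lem:polynomial}
Suppose that $\delta_n$ is inadmissible for some $n>d_0$.
Then, for every $d\geq d_0$, there are positive constants $c$ and $C$ such that
\begin{align*}
 r_s(y)\leq C(1+y),\qquad\psi_d(2e^y)\geq ce^{-Cy}\qquad(y\geq0).
\end{align*}
\end{lem}

\begin{proof}
By Part \ref{brown.1} of Lemma \ref{lem:brown}, $m_n$ is bounded below by a positive multiple of a power of $1+w$.
The same holds for $m_d$ when $d_0\leq d\leq n$, since then $m_d\geq m_n$.
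For $d\geq n$ we have $m_{d-1}(0)<\infty$, and the Cauchy--Schwarz inequality gives
\begin{align*}
 m_{d+1}(w)\geq\frac{m_d(w)^2}{m_{d-1}(w)}\geq\frac{m_d(w)^2}{m_{d-1}(0)}.
\end{align*}
By induction, every $m_d$ has such a lower bound.
The first assertion now follows from Part \ref{brown.2} of Lemma \ref{lem:brown}, and the second from $\psi_d\geq m_{d+2}/m_d(0)$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Berger and Strawderman(1996)]{Berger-Strawderman-1996}
Berger, J.~O. and Strawderman, W.~E. (1996).
Choice of hierarchical priors: admissibility in estimation of normal means.
\emph{Ann. Statist.} \textbf{24} 931--951.

\bibitem[Berger, Strawderman and Tang(2005)]{Berger-etal-2005}
Berger, J.~O., Strawderman, W.~E. and Tang, D. (2005).
Posterior propriety and admissibility of hyperpriors in normal hierarchical models.
\emph{Ann. Statist.} \textbf{33} 606--646.

\bibitem[Blyth(1951)]{Blyth-1951}
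Blyth, C.~R. (1951).
On minimax statistical decision procedures and their admissibility.
\emph{Ann. Math. Statist.} \textbf{22} 22--42.

\bibitem[Brown(1971)]{Brown-1971}
Brown, L.~D. (1971).
Admissible estimators, recurrent diffusions, and insoluble boundary value problems.
\emph{Ann. Math. Statist.} \textbf{42} 855--903.

\bibitem[Brown and Hwang(1982)]{Brown-Hwang-1982}
Brown, L.~D. and Hwang, J.~T. (1982).
A unified admissibility proof.
In \emph{Statistical Decision Theory and Related Topics III}, Vol.~1, 205--230. Academic Press, New York.

\bibitem[Csisz\'ar(1967)]{Csiszar-1967}
Csisz\'ar, I. (1967).
Information-type measures of difference of probability distributions and indirect observations.
\emph{Studia Sci. Math. Hungar.} \textbf{2} 299--318.

\bibitem[Fourdrinier, Strawderman and Wells(1998)]{Fourdrinier-etal-1998}
Fourdrinier, D., Strawderman, W.~E. and Wells, M.~T. (1998).
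On the construction of Bayes minimax estimators.
\emph{Ann. Statist.} \textbf{26} 660--671.

\bibitem[Johnstone and Lalley(1984)]{Johnstone-Lalley-1984}
Johnstone, I. and Lalley, S. (1984).
On independent statistical decision problems and products of diffusions.
\emph{Z. Wahrsch. Verw. Gebiete} \textbf{68} 29--47.

\bibitem[Maruyama and Strawderman(2021)]{Maruyama-Strawderman-2021}
Maruyama, Y. and Strawderman, W.~E. (2021).
A review of Brown 1971 (in)admissibility results under scale mixtures of Gaussian priors.
arXiv:2110.01945.

\bibitem[Maruyama and Takemura(2008)]{Maruyama-Takemura-2008}
Maruyama, Y. and Takemura, A. (2008).
Admissibility and minimaxity of generalized Bayes estimators for spherically symmetric family.
\emph{J. Multivariate Anal.} \textbf{99} 50--73.

\bibitem[Morris and Lysy(2012)]{Morris-Lysy-2012}
Morris, C.~N. and Lysy, M. (2012).
Shrinkage estimation in multilevel normal models.
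\emph{Statist. Sci.} \textbf{27} 115--134.

\bibitem[Roshka(2026)]{Roshka-2026}
Roshka, O. (2026).
Beyond Brown's radial tests: admissibility, parabolicity, and a doubling-Poincar\'e prior that neither test decides.
arXiv:2610.34309.

\bibitem[Srinivasan(1981)]{Srinivasan-1981}
Srinivasan, C. (1981).
Admissible generalized Bayes estimators and exterior boundary value problems.
\emph{Sankhy\=a Ser. A} \textbf{43} 1--25.

\bibitem[Stein(1981)]{Stein-1981}
Stein, C.~M. (1981).
Estimation of the mean of a multivariate normal distribution.
\emph{Ann. Statist.} \textbf{9} 1135--1151.

\bibitem[Strawderman(1971)]{Strawderman-1971}
Strawderman, W.~E. (1971).
Proper Bayes minimax estimators of the multivariate normal mean.
\emph{Ann. Math. Statist.} \textbf{42} 385--388.

\end{thebibliography}

\end{document}
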